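# Multifacility Location Problems with Arbitrary Interaction Graphs and Sharp Finite Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maier, Ullmert and Hamacher constructed a finite dominating set for planar multifacility location with polyhedral gauges when the interaction graph is a tree. Their recursion places one location at a time. We extend their theorem to every connected graph and every dimension $d\ge2$, and determine exactly how many locations must be placed simultaneously in the worst case. We also bound the number of candidate sites of a facility and prove matching lower bounds for candidate sets that are independent of the weights. For a fixed graph, $M$ demand points, no constraints and any planar block norm with $2R\ge6$ extreme points, the worst case is $\Theta(M^{\tau+1}R^{2\tau})$, where $\tau$ is the order of a largest binary tree minor rooted at the facility. As an application, problems with bounded nonconvex polyhedral regions are polynomially solvable in fixed dimension on graphs of bounded path length.

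**Keywords:** Multifacility Location, Finite Dominating Set, Polyhedral Gauges, Graph Minors

## 1 Introduction

In a multifacility location problem, $K$ new facilities interact with $M$ demand points and, along the edges of a graph $G$, with each other. A finite dominating set (FDS) is a finite list of placements that contains an optimal one. For fixed positive weights, polyhedral gauges and convex polyhedral regions, the problem is a linear program. An FDS is therefore most useful when it is valid for all weights at once, as in allocation models, or when the regions are not convex.

Maier, Ullmert and Hamacher [MUH18, Theorem 4.10 and Corollary 4.13] found such a set for trees in the plane. After coinciding neighbours are merged, the facilities can be placed one by one, each at the intersection of two lines that are already known. They show that this fails for a triangle. They ask how other graphs can be treated and whether the set can be made smaller.

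We answer the first question, and the second for sets independent of the weights, by means of two parameters defined through minors of $G$.

* For every connected $G$ and every $d\ge2$, an optimal solution can be built in steps that place at most $\beta_d(G)$ locations. For every such $G$ and $d$, no smaller step size works for all instances (Theorem 4.6). The theorem of [MUH18] is the case $\beta_2(G)=1$.
* For fixed $G$ and $d$, gauges of bounded complexity and no constraints, facility $k$ needs $O(M^{(d-1)\tau_d(G,k)+1})$ candidate sites. This exponent is best possible for every $G$, $k$ and $d$. In the plane it is attained by every polyhedral gauge whose extreme points do not lie on two lines through the origin (Theorem 4.8).

Section 2 reviews earlier work, and Section 3 sets up the problem and its optimality conditions. Section 4 proves the two main theorems. Section 5 applies them to nonconvex regions, and Section 6 lists open questions.

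## 2 Literature Review

For one facility and polyhedral gauges, an optimum is found at a vertex of the subdivision induced by the demand points [DM85]. Linear programming formulations appear in [WW85]. For several facilities in the plane, the same vertices suffice under the rectilinear norm [HPT80] and under block norms with four extreme points [Mic87]. Smallest sets that meet the solution set for all weights were studied for one facility in [DG91, DM94]. Iterated grids were used for Steiner trees in [DH92]. The closest work is [MUH18]. We know of no extension of its recursion to general graphs, nor of matching bounds for the number of sites.

That *some* FDS exists for every graph follows from a standard vertex argument (Lemma 3.5), and we do not claim this as new. Lemma 3.6 uses the flow conditions of [LMP90]. Our decomposition of a linear system is the block triangular form of [DM58], which appears in rigidity theory as the decomposition of pinned frameworks into Assur graphs [SSW13]. Points constrained by directions and sliding lines are studied in [ST10]. Our contribution is to determine how large these blocks can be in location problems, and how many sites they force.

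Nonconvex regions make the problem hard. Forbidden regions lead to APX-hardness [MH19], and touring a sequence of nonconvex polygons is NP-hard [DELM03].

## 3 Problem Definitions and Optimality Conditions

### 3.1 Preliminaries

Throughout, $d\ge2$ and $[n]=\{1,\dots,n\}$.

**Definition 3.1.** Let $B\subset\mathbb R^d$ be a polytope with the origin in its interior, and let $B^\circ$ be its polar. The *polyhedral gauge* of $B$ is
$$\gamma(z)=\max\{\langle p,z\rangle : p\in \operatorname{Ext}(B^\circ)\}.$$
It is a *block norm* if $B=-B$. Let $P(z)$ be the set of maximizers and $u(z)$ their average. The *normals* of $\gamma$ are the edge directions of $B^\circ$, taken up to nonzero multiples. A normal is *active at* $z$ if it is the direction of an edge of the face $\operatorname{conv}P(z)$.

The edges of a polytope span its direction space. Hence
$$y\text{ is orthogonal to all normals active at }z\iff \langle p,y\rangle\text{ is constant on }P(z).\tag{1}$$
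In particular, the normals active at $z$ are orthogonal to $z$, and those active at $0$ span $\mathbb R^d$. Moreover,
$$\gamma(y)\ge\langle u(z),y\rangle,\quad\text{with equality if and only if }P(y)\supseteq P(z).\tag{2}$$
In the plane, the normals are the directions perpendicular to the extreme points of $B$. A vector $z\neq0$ has an active normal exactly when it lies on the ray through an extreme point.

Most of our lower bounds use norms of the form
$$\gamma(z)=\sum_{j=1}^R|\langle n_j,z\rangle|,\tag{3}$$
where the $n_j$ are pairwise nonparallel and span $\mathbb R^d$. Here $B^\circ=\sum_j[-n_j,n_j]$. The normals are the $n_j$, and $n_j$ is active at $z$ exactly when $\langle n_j,z\rangle=0$. Every planar block norm with $2R$ extreme points has this form, because a centrally symmetric polygon is a sum of segments.

### 3.2 Problem Definitions

**Definition 3.2.** An *instance* on a connected simple graph $G=([K],E_X)$ consists of

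* demand points $a_1,\dots,a_M\in\mathbb R^d$ and a nonempty set $E_A\subseteq[K]\times[M]$;
* a polyhedral gauge $\gamma_e$ with at most $R$ normals for each $e$ in the disjoint union $E=E_X\cup E_A$;
* nonempty regions $F_1,\dots,F_K$, each a finite union of polyhedra described by at most $J$ inequalities altogether.

The edges of $G$ carry an arbitrary fixed orientation. For $X=(x_1,\dots,x_K)$, put $z_e(X)=x_k-x_l$ if $e=(k,l)\in E_X$, and $z_e(X)=x_k-a_m$ if $e=(k,m)\in E_A$. Given weights $w_e$, the problem is
$$\min\ \Phi(X)=\sum_{e\in E}w_e\gamma_e(z_e(X))\quad\text{s.t. }x_k\in F_k\ \ (k\in[K]).\tag{P}$$
An instance is *plain* if all its gauges are equal, $E_A=[K]\times[M]$, and $F_k=\mathbb R^d$ for all $k$.

A *concave objective* is a real concave function of the distance vector $(\gamma_e(z_e(X)))_{e\in E}\in\mathbb R_{\ge0}^E$. Examples are $\Phi$ with weights of any sign, and the minimum of finitely many such sums.

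**Definition 3.3.** An *FDS* of an instance is a finite set that contains an optimal solution of (P) for every choice of positive weights. A *site set* for facility $k$ is a set $S\subseteq\mathbb R^d$ such that, for every choice of positive weights, some optimal solution has $x_k\in S$.

For positive weights an optimum exists, since $G$ is connected and $E_A\ne\emptyset$ make $\Phi$ coercive.

### 3.3 Optimality Conditions

**Definition 3.4.** The *active equations* of a feasible $X$ are the following equations in an unknown $Y=(y_1,\dots,y_K)$:

* $\langle n,z_e(Y)\rangle=0$, for each $e\in E$ and each normal $n$ of $\gamma_e$ active at $z_e(X)$;
* $\langle\omega,y_k\rangle=c$, for each inequality $\langle\omega,\cdot\rangle\le c$ in the description of $F_k$ that is tight at $x_k$.

We call $X$ *rigid* if $Y=X$ is their only solution.

At most $K^2(MR+J)$ different equations can occur in an instance. So there are at most $(K^2(MR+J))^{dK}$ rigid points.

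**Lemma 3.5.** *If a concave objective attains its minimum, it does so at a rigid point.*

*Proof.* Let $X$ be optimal, and let $Q_k$ be one of the polyhedra of $F_k$ containing $x_k$. Let $Z$ be the set of all $Y$ with $y_k\in Q_k$ for all $k$ and $P_e(z_e(Y))\supseteq P_e(z_e(X))$ for all $e$. This is a polyhedron of feasible points on which every distance is affine.

A cone on which a gauge is linear contains no line. Hence the direction $H$ of a line in $Z$ would satisfy $h_k=h_l$ for $(k,l)\in E_X$ and $h_k=0$ for $(k,m)\in E_A$, which forces $H=0$. A concave function that attains its minimum on a polyhedron without lines attains it at a vertex [Roc70, Corollary 32.3.1]. Let $Y$ be such a vertex of $Z$.

Suppose that $H\ne0$ solves the homogeneous form of the active equations of $Y$. By (1), passing to $Y\pm\varepsilon H$ for small $\varepsilon$ changes none of the sets $P_e$, and tight inequalities stay tight. Both points then lie in $Z$, a contradiction. ∎

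The next lemma is a partial converse. All our lower bounds on dominating sets rest on it.

**Lemma 3.6.** *Let every $F_k$ be a single polyhedron and let $X$ be rigid. Put $u_e=u_e(z_e(X))$. Suppose that, for each $k$, the vectors $u_e$ with $e=(k,m)\in E_A$ positively span $\mathbb R^d$. Then any positive weights on $E_X$ extend to positive weights on $E$ for which $X$ is the unique optimum.*

*Proof.* Let $\bar u_k$ be the sum of the outer normals of the inequalities of $F_k$ that are tight at $x_k$. Every vector is a combination of a positively spanning family with strictly positive coefficients. So we can choose positive weights on $E_A$ that satisfy flow conservation:
$$\sum_{e=(k,m)\in E_A}w_eu_e+\sum_{e=(k,l)\in E_X}w_eu_e-\sum_{e=(l,k)\in E_X}w_eu_e+\bar u_k=0\qquad(k\in[K]).$$
For feasible $Y$, inequality (2) gives
$$\Phi(Y)\ge\sum_e w_e\langle u_e,z_e(Y)\rangle=\Phi(X)-\sum_k\langle\bar u_k,y_k-x_k\rangle\ge\Phi(X).$$
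If equality holds, then $P_e(z_e(Y))\supseteq P_e(z_e(X))$ for all $e$, and every inequality tight at $X$ is tight at $Y$. By (1), $Y$ satisfies the active equations of $X$. Hence $Y=X$. ∎

**Remark 3.7 (Remote points).** The spanning condition is easy to arrange. Let $\Omega\subset\mathbb R^d$ be bounded, and take vertices $p_1,\dots,p_s$ of $B^\circ$ that positively span $\mathbb R^d$. The set of all vertices will do, and for a block norm $2d$ vertices suffice. Choose $z_i$ with $P(z_i)=\{p_i\}$ and put $a_i=-Lz_i$. For large $L$ we have $P(x-a_i)=\{p_i\}$ for all $x\in\Omega$.

We call the $a_i$ *remote points* for $\Omega$. For locations in $\Omega$ they ensure the spanning condition and add no active equation. In particular, suppose that the regions are polytopes and that each facility interacts with remote points for its region. Then the rigid points form the unique smallest FDS.

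## 4 Finite Dominating Sets

**Definition 4.1.** The *clusters* of a feasible $X$ are the components of the spanning subgraph of $G$ formed by the edges with $x_k=x_l$. The active equations force all members of a cluster $C$ to share one location $y_C$. Substituting these variables gives the *reduced system*. It consists of *local equations* $\langle n,y_C\rangle=c$, which come from demand points and regions, and *coupling equations* $\langle n,y_C-y_D\rangle=0$ between adjacent clusters.

Adjacent clusters have different locations, and $X$ is rigid exactly when its reduced system has a unique solution.

**Definition 4.2.** A feasible $X$ is a *$b$-recursive intersection point* if its clusters can be partitioned into groups $\mathcal S_1,\dots,\mathcal S_q$ of at most $b$ clusters each, with the following property. For every $i$, the equations of the reduced system that involve only clusters of $\mathcal S_1\cup\dots\cup\mathcal S_i$ determine the locations of these clusters uniquely.

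Each step thus solves a linear system for at most $b$ new locations. For $b=1$ and $d=2$, a step uses two local equations, or one local and one coupling equation, or two coupling equations. For convex regions these are the three cases of [MUH18, Definition 4.8], applied after contracting the clusters.

**Definition 4.3.** A *$d$-pattern* in $G$ is a digraph without loops or parallel arcs such that:

1. its nodes are disjoint nonempty vertex sets, each inducing a connected subgraph of $G$;
2. the two ends of every arc are joined by an edge of $G$;
3. every node has in-degree at most $d$;
4. if $d=2$, no two arcs are opposite.

Let $\beta_d(G)$ be the largest number of nodes of a strongly connected $d$-pattern. Let $\tau_d(G,k)$ be the largest number of nodes of a $d$-pattern that is a tree directed towards a root containing $k$.

The orientation of $G$ plays no role here. Since $G$ is connected, the nodes of a pattern can always be enlarged to a partition of $[K]$.

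**Example 4.4.**

* We have $\beta_2(G)=1$ exactly when $G$ is a tree. Indeed, a strongly connected 2-pattern with more than one node contains a cycle of length at least three.
* Cycles and complete graphs have $\beta_d=\tau_d=K$ for $K\ge3$. Paths have $\tau_d=K$, and $\beta_d=K$ for $d\ge3$.
* A star with at least $d+1$ leaves has $\tau_d=d+1$ at its centre and $\tau_d=d+2$ at a leaf.
* The complete bipartite graph $K_{2,n}$ has $\beta_2=6$ for all $n\ge4$. At most two nodes meet the side with two vertices, and every other node needs an arc into one of them. Two paths of length two in each direction attain the bound.

**Lemma 4.5.** *Let $X$ be rigid. One can assign to each cluster $d$ equations of the reduced system that involve it, so that all assigned equations are linearly independent. Draw an arc $D\to C$ whenever a coupling equation between $C$ and $D$ is assigned to $C$. The result is a $d$-pattern. If no arc enters a set $\mathcal S$ of clusters, then the equations assigned to $\mathcal S$ involve only $\mathcal S$ and determine its locations.*

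*Proof.* Let there be $t$ clusters, and choose $dt$ independent equations. A nonzero term in the expansion of their determinant matches each equation to a scalar variable occurring in it. This gives the assignment, and conditions 1–3 of Definition 4.3 follow.

If $d=2$, all coupling equations between $C$ and $D$ have normals orthogonal to the same nonzero vector. They are therefore proportional, and at most one of them was chosen. This gives condition 4.

If no arc enters $\mathcal S$, its assigned equations are $d|\mathcal S|$ independent equations in the $d|\mathcal S|$ variables of $\mathcal S$. ∎

**Theorem 4.6.** *Let $G$ be connected and $d\ge2$.*

*(i) In every instance on $G$, every concave objective that attains its minimum does so at a $\beta_d(G)$-recursive intersection point. In particular, these points form an FDS.*

*(ii) There are a plain instance on $G$ with a block norm, and positive weights, such that the optimum is unique and is not $b$-recursive for any $b<\beta_d(G)$.*

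*Proof.* (i) By Lemma 3.5 there is a rigid optimum. Take as groups the strong components of its pattern from Lemma 4.5, in topological order. Each has at most $\beta_d(G)$ nodes, and no arc enters the union of an initial segment. So Lemma 4.5 gives the property in Definition 4.2. Recursive intersection points are rigid, so there are finitely many.

(ii) Take a strongly connected $d$-pattern with $\beta_d(G)$ nodes that partition $[K]$. We may assume $\beta_d(G)\ge2$.

**Step 1: a nonsingular system.** We grow a strongly connected subdigraph, together with

* distinct points $y_C$ for its nodes,
* for each arc $D\to C$, a nonzero *arc normal* orthogonal to $y_C-y_D$,
* for each node $C$, exactly $d-\operatorname{indeg}(C)$ *local normals*.

Consider the equations $\langle n,h_C-h_D\rangle=0$ for the arc normals and $\langle n,h_C\rangle=0$ for the local normals. We maintain that this square system has only the zero solution. Start with one node and a basis of local normals.

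If some node is still missing, strong connectivity provides an ear
$$W_0\to W_1\to\dots\to W_s\to W_{s+1},\qquad s\ge1.$$
Its inner nodes are new and distinct, while its ends are old and possibly equal. The node $W_{s+1}$ currently has in-degree less than $d$, so we can delete one of its local normals. The remaining old equations have a solution space spanned by one vector $h$, and $h_{W_{s+1}}\ne0$.

Choose new distinct points for the inner nodes such that $y_{W_s}-y_{W_{s+1}}$ is not parallel to $h_{W_{s+1}}$. If $d=2$, then $W_{s-1}\ne W_{s+1}$ by condition 4, and we also choose $y_{W_s}$ off the line through their points. We can now select nonzero arc normals $n_i\perp y_{W_i}-y_{W_{i+1}}$, for $0\le i\le s$, such that
$$\langle n_s,h_{W_{s+1}}\rangle\ne0\quad\text{and}\quad n_{s-1},n_s\text{ are independent}.$$
For $d\ge3$, independence can be arranged because $n_{s-1}$ ranges over a space of dimension at least two. Give each inner node $W_i$ a set of $d-1$ local normals that complete $n_{i-1}$ to a basis. At $W_s$, let $n_s$ be one of them.

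Let $h'$ solve the enlarged system. Then $\langle n_s,h'_{W_s}\rangle=0$, so the last arc gives $\langle n_s,h'_{W_{s+1}}\rangle=0$. On the old nodes $h'$ is a multiple of $h$, and hence it vanishes there. It then vanishes at $W_1,\dots,W_s$ in turn. Repeat until all nodes are included.

**Step 2: general position.** Nonsingularity survives small perturbations. First move the points so that no two differences $y_C-y_D$ belonging to different unordered pairs are parallel. Project each arc normal onto the orthogonal complement of its new difference.

Next perturb the arc normals within these complements, and the local normals freely. We can achieve that no two normals are parallel, and that no normal is orthogonal to a difference other than that of its own arc. For $d=2$ the arc normals already have these properties. Since the system is nonsingular, the normals span $\mathbb R^d$. Let $\gamma$ be the norm (3) formed from all of them.

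**Step 3: the instance.** Put $x_k=y_C$ for $k\in C$. For each local normal $n$ at $C$, choose a demand point $a$ with $\langle n,y_C-a\rangle=0$ and with $\langle n',y_D-a\rangle\ne0$ for every other pair of a normal $n'$ and a node $D$. For $n'\ne n$, this excludes finitely many proper affine subspaces of the hyperplane $y_C+n^\perp$. For $n'=n$, it holds because $\langle n,y_D-y_C\rangle\ne0$. Finally, add remote points for the set of all $y_C$.

In the resulting plain instance, the clusters of $X$ are the nodes of the pattern. Apart from repetitions, the reduced system has exactly one equation for each arc normal and each local normal. So $X$ is rigid, and by Lemma 3.6 it is the unique optimum for some positive weights.

Let $\mathcal S$ be a nonempty proper set of clusters. Its local normals and the arcs with head in $\mathcal S$ number $d|\mathcal S|$ in total, and at least one of these arcs comes from outside. Thus at most $d|\mathcal S|-1$ different equations involve only $\mathcal S$. So $\mathcal S$ cannot be the first group in Definition 4.2, and that group must contain all $\beta_d(G)$ clusters. ∎

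For $d\ge3$, placing one location at a time therefore fails already for a single edge. In the plane, its limit is the same for all block norms other than parallelogram norms.

**Corollary 4.7.** *Fix a planar block norm with at least six extreme points. The 1-recursive intersection points form an FDS of every plain instance on $G$ with this norm if and only if $G$ is a tree.*

*Proof.* For trees, apply Theorem 4.6(i). Otherwise, partition $[K]$ into three connected, pairwise adjacent sets. We adapt [MUH18, Example 4.11]. Take three normals, scaled so that $n_1+n_2+n_3=0$. Choose a nondegenerate triangle $y_1,y_2,y_3$ with $y_i-y_j\perp n_l$ whenever $\{i,j,l\}=\{1,2,3\}$, and give $y_l$ the local normal $n_l$.

In the homogeneous system, put $s_l=\langle n_l,h_i\rangle=\langle n_l,h_j\rangle$. Since $\langle n_i,h_i\rangle=0$, we obtain $s_j+s_l=0$ for all $j\ne l$. Hence all $s_l$ vanish and $h=0$. As $n_l$ is not orthogonal to $y_l-y_i$, Step 3 applies. It yields a unique optimum in which each cluster has only one local equation, so the recursion cannot start. ∎

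### The number of candidate sites

**Theorem 4.8.** *Let $G$ be connected, $d\ge2$ and $k\in[K]$. Put $\tau=\tau_d(G,k)$ and $\lambda=(d-1)\tau+1$.*

*(i) In every instance on $G$, the site set $\{x_k: X\text{ rigid}\}$ has at most*
$$c\,K^{2d\tau}(MR+J)^{\lambda}R^{\tau-1}$$
*elements, where $c$ depends only on $d$ and $\tau$.*

*(ii) Let $\gamma$ be a norm (3) with $R\ge d+1$ normals, any $d$ of which are independent. For every $M\ge2d+\lambda$, there is a plain instance on $G$ with this norm in which every site set for $k$ has at least*
$$\left\lfloor\frac{M-2d}{\lambda}\right\rfloor^{\lambda}(R-d)^{d\tau}$$
*elements.*

*(iii) Fix $G$ and a planar polyhedral gauge, possibly asymmetric. Over plain instances, the worst-case size of a smallest site set for $k$ is $\Theta(M^{\tau+1})$ if the gauge has at least three normals. It is at most $M^2$ if the gauge has two.*

For fixed $G$ and $d$, parts (i) and (ii) give the order $\Theta(M^\lambda R^{d\tau})$ for plain instances with the norms in (ii). In the plane, these are all block norms with at least six extreme points.

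*Proof.* (i) Let $X$ be rigid, and consider its pattern from Lemma 4.5. Let $\mathcal S$ be the set of clusters from which the cluster of $k$ can be reached, and put $t=|\mathcal S|$. No arc enters $\mathcal S$, so its $dt$ assigned equations determine $x_k$. The set $\mathcal S$ is spanned by a tree directed towards the cluster of $k$. Hence $t\le\tau$, and at least $t-1$ of the equations are coupling equations.

Thus $x_k$ is the first point of the unique solution of a system of $dt$ equations in $t$ points, of which $j\le(d-1)t+1$ are local. There are at most $tK(MR+J)$ possibilities for a local equation and at most $t^2K^2R$ for a coupling equation. For given $t$ and $j$, the number of systems is therefore at most
$$(tK)^{2dt}(MR+J)^jR^{dt-j}\le(\tau K)^{2d\tau}(MR+J)^{\lambda}R^{\tau-1}.$$
Summing over $t$ and $j$ proves (i).

(ii) Take a tree pattern with $\tau$ nodes that partition $[K]$, with $k$ in the root.

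**Step 1: many rigid points.** Give each node $d$ *slots*. One slot belongs to each entering arc, and the others are *local*. There are $d\tau-(\tau-1)=\lambda$ local slots. For each local slot, reserve a separate group of $q=\lfloor(M-2d)/\lambda\rfloor$ demand points. Their coordinates will be fixed later.

A *choice* assigns a normal $n_s$ to every slot $s$, and to every local slot a point $a_s$ of its group. We require that the $d$ normals at a node differ from each other and from the normal of the arc leaving that node, if there is one. Working away from the root, at most $d$ normals are excluded for each slot. So there are at least $q^\lambda(R-d)^{d\tau}$ choices.

For a choice, impose $\langle n_s,y_C-a_s\rangle=0$ for each local slot $s$ of $C$, and $\langle n_s,y_C-y_D\rangle=0$ for the slot of each arc $D\to C$. These equations determine the points $y_C$ from the leaves to the root. Put $x_l=y_C$ for $l\in C$. By (3), all these equations are active, and the edges inside a node force its members to coincide. Hence $X$ is rigid.

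**Step 2: the sites are distinct.** Fix a vector $v$ outside the span of every set of $d-1$ normals. Expand it in the basis at the root as $v=\sum_s v_s$, with $v_s\in\mathbb Rn_s$. If $s$ is the slot of an arc $D\to C$, then $\langle v_s,y_C\rangle=\langle v_s,y_D\rangle$. Expand $v_s$ in the basis at $D$, and continue in this way. We arrive at
$$\langle v,x_k\rangle=\sum_{s\text{ local}}\langle v_s,a_s\rangle .\tag{4}$$
Every $v_s$ is nonzero. At the root this follows from the choice of $v$. At any other node, the leaving normal and the $d$ slot normals are distinct and any $d$ of them are independent, so no coefficient of the expansion vanishes.

Regard (4) as a linear form in the coordinates of all reserved demand points. It reveals the selected point of each group, and the vector $v_s$ of each local slot. The vector of an arc slot is the sum of the vectors of the local slots below it, so it is revealed as well. Each $v_s$ determines $n_s$. Different choices therefore give different linear forms. Fix the demand coordinates outside the finitely many hyperplanes on which two of these forms agree. Then different choices give different points $x_k$.

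**Step 3: every site is needed.** Add $2d$ remote points for the finitely many locations constructed, and arbitrary further points to reach $M$. By Lemma 3.6, each constructed $X$ is the unique optimum for some positive weights. So every site set contains its point $x_k$.

(iii) Suppose that there are at least three normals. The upper bound is (i). For the lower bound, fix one admissible assignment of normals to the slots, and let $b_s$ be an extreme point of $B$ orthogonal to $n_s$.

Place the root at the origin. For each arc slot $s$, choose an edge $e$ of $G$ joining its two nodes, and place the child so that $z_e=b_s$. For each local slot $s$ of $C$, put $a_s^0=y_C-b_s$. If the group of $s$ lies in a small neighbourhood of $a_s^0$ for every local slot $s$, then for every selection of demand points each of these differences stays on the open ray through its $b_s$. The equations of Step 1 are then active. Steps 2 and 3 apply, with one remote point for each vertex of $B^\circ$, and give $\Omega(M^{\tau+1})$ necessary sites.

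Now suppose that there are two normals $n_1,n_2$. Each active equation equates some $\langle n_i,y_l\rangle$ with the corresponding value at another facility or at a demand point. At a rigid point, each value $\langle n_i,x_k\rangle$ must be linked by such equations to a demand point. This leaves at most $M^2$ sites, as is known for block norms [Mic87]. ∎

For example, take a planar block norm with $2R\ge6$ extreme points and a fixed graph. In the worst plain instance, the centre of a star with at least three leaves needs $\Theta(M^4R^6)$ sites, while every facility on a path needs $\Theta(M^{K+1}R^{2K})$.

**Corollary 4.9.** *Fix $d$. A class of connected graphs admits site sets of size polynomial in $K,M,R,J$, for all instances and all facilities, if and only if the lengths of the paths in its graphs are bounded.*

*Proof.* A directed path with $j$ nodes in a pattern yields a path with at least $j$ vertices in $G$. So if no path of $G$ has more than $\ell$ vertices, then
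$$\tau_d(G,k)\le1+d+\dots+d^{\ell-1},\tag{5}$$
and Theorem 4.8(i) applies. Conversely, an end vertex $k$ of a path with $\ell$ vertices has $\tau_d(G,k)\ge\ell$. If $\ell$ is unbounded, Theorem 4.8(ii) gives unbounded exponents of $M$. ∎

**Remark 4.10.** The order of the whole FDS does not depend on the edges of $G$. For the norms in Theorem 4.8(ii), the construction with one node gives $\Omega((MR)^d)$ points, each fixed by local equations. Every $K$-tuple of them is rigid, and by Lemma 3.6 it belongs to every FDS. For fixed $K$ and $d$, this matches the bound $O((MR)^{dK})$ on the number of rigid points of a plain instance.

## 5 Application to Nonconvex Feasible Regions

The proof of Theorem 4.8(i) never enumerates the clusters. This keeps the following procedure polynomial even when $K$ is part of the input.

**Algorithm 1: Solving (P) when no path of $G$ has more than $\ell$ vertices**

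1. For every $t$ up to the bound (5), list all systems of $dt$ local and coupling equations in points $y_1,\dots,y_t$ that can be formed from the data. Let $S$ be the set of values $y_1$ of the uniquely solvable systems.
2. Compute a depth-first search tree of $G$.
3. Working upwards from the leaves, compute for each facility $k$ and each assignment $\sigma$ of points of $S$ to its proper ancestors
$$f(k,\sigma)=\min_{x\in S\cap F_k}\Big(c_k(x,\sigma)+\sum_{l\text{ child of }k}f\big(l,(\sigma,x)\big)\Big).$$
Here $c_k(x,\sigma)$ is the cost of the demand terms of $k$ and of its edges to ancestors.
4. Return a placement that attains the value at the root.

**Theorem 5.1.**

*(i) Fix $d$ and $\ell$. For rational data, bounded regions and weights of any sign, Algorithm 1 solves (P) in polynomial time on connected graphs in which no path has more than $\ell$ vertices.*

*(ii) For every planar polyhedral gauge with rational extreme points, (P) is NP-hard on paths, even if all weights are positive and every region is a union of at most two segments.*

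Part (ii) is in the spirit of [DELM03]. We include a short proof that covers every such gauge.

*Proof.* (i) The regions are compact, so Lemma 3.5 gives a rigid optimum. By the proof of Theorem 4.8(i), all its locations lie in $S$. The set $S$ has polynomial size, and its points have polynomial encoding length. Every edge of $G$ joins an ancestor and a descendant in the search tree, so the recursion counts every term exactly once. Each root-to-leaf path has at most $\ell$ vertices, so at most $K|S|^\ell$ triples $(k,\sigma,x)$ are examined.

(ii) After a rational linear transformation, $(1,0)$ and $(0,1)$ are extreme points of $B$. Take a Subset Sum instance with positive integers $s_1,\dots,s_n$ and target $0\le T\le\sum_i s_i$. Put $\Omega=[0,n+\sum_i s_i]^2$. Use facilities $0,\dots,2n$ with $F_0=\{(0,0)\}$, $F_{2n}=\{(n+T,n+T)\}$ and
$$F_{2i-1}=\{(\xi,\eta)\in\Omega:\xi-\eta\in\{1,1+s_i\}\}\quad(1\le i\le n),$$
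$$F_{2i}=\{(\xi,\eta)\in\Omega:\xi=\eta\}\quad(1\le i<n).$$
Give each edge $(j,j-1)$ weight one. Let $b_j=(1,0)$ for odd $j$ and $b_j=(0,1)$ for even $j$.

Add remote points for $\Omega$. Their distances are affine on $\Omega$, with positively spanning gradients. We can therefore choose positive rational weights for them whose linear terms sum to $-\sum_j\langle u(b_j),x_j-x_{j-1}\rangle$. All these data have polynomial size. For a known constant $c_0$ and all feasible $X$,
$$\Phi(X)=c_0+\sum_{j=1}^{2n}\Big(\gamma(x_j-x_{j-1})-\langle u(b_j),x_j-x_{j-1}\rangle\Big).$$
By (2), the value $c_0$ is attained exactly when $x_j-x_{j-1}\in\mathbb R_{\ge0}b_j$ for all $j$. In that case, the $i$-th pair of moves advances along the diagonal by $1$ or by $1+s_i$. So $c_0$ is attained if and only if some subset of the $s_i$ sums to $T$. ∎

**Corollary 5.2.** *Assume $\mathrm P\ne\mathrm{NP}$, and consider a class of connected graphs that is closed under taking connected subgraphs. The planar problem (P) with rational data and bounded, possibly nonconvex, polyhedral regions is polynomially solvable on this class if and only if the class excludes some path.*

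**Remark 5.3.** The cost of a hub median problem is a minimum, over allocations, of weighted sums of distances. It is thus a concave objective. With three or more hubs the interaction graph contains cycles, so the tree theorem does not apply, but Theorem 4.6(i) does. For fixed $K$ and $d$, enumerating the rigid points solves the multiple allocation version in polynomial time, because each pair of demand points chooses its cheapest route independently. For single allocation we claim only the dominating set. The allocation step is NP-hard for three hubs under general costs [SP00].

## 6 Conclusion and Future Research

The recursive construction of [MUH18] extends to all connected graphs and all dimensions $d\ge2$, and its exact worst-case step size is $\beta_d(G)$. The number of weight-independent sites is governed by a different parameter, $\tau_d(G,k)$. In the plane, cycles force simultaneous placement, while long paths force large site sets.

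Two questions remain open. The norm in Theorem 4.6(ii) depends on the graph, and we have not determined the exact step size for each fixed norm. For $d\ge3$, we have also not determined the exponent of $M$ for gauges outside the class in Theorem 4.8(ii).

## References

[DELM03] M. Dror, A. Efrat, A. Lubiw and J. S. B. Mitchell. Touring a sequence of polygons. *Proc. 35th ACM Symposium on Theory of Computing*, 473–482, 2003.

[DG91] Z. Drezner and A. J. Goldman. On the set of optimal points to the Weber problem. *Transportation Science* 25(1), 1991.

[DH92] D.-Z. Du and F. K. Hwang. Reducing the Steiner problem in a normed space. *SIAM Journal on Computing* 21(6), 1992.

[DM58] A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. *Canadian Journal of Mathematics* 10:517–534, 1958.

[DM85] R. Durier and C. Michelot. Geometrical properties of the Fermat–Weber problem. *European Journal of Operational Research* 20(3):332–343, 1985.

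[DM94] R. Durier and C. Michelot. On the set of optimal points to the Weber problem: further results. *Transportation Science* 28(2), 1994.

[HPT80] P. Hansen, J. Perreur and J.-F. Thisse. Location theory, dominance, and convexity: some further results. *Operations Research* 28(5), 1980.

[LMP90] O. Lefebvre, C. Michelot and F. Plastria. Geometric interpretation of the optimality conditions in multifacility location and applications. *Journal of Optimization Theory and Applications* 65(1):85–101, 1990.

[MH19] A. Maier and H. W. Hamacher. Complexity results on planar multifacility location problems with forbidden regions. *Mathematical Methods of Operations Research* 89, 2019.

[Mic87] C. Michelot. Localization in multifacility location theory. *European Journal of Operational Research* 31(2):177–184, 1987.

[MUH18] A. Maier, T. Ullmert and H. W. Hamacher. Multifacility location problems with tree structure and finite dominating sets. Preprint, University of Kaiserslautern, 2018.

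[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[SP00] J. Sohn and S. Park. The single allocation problem in the interacting three-hub network. *Networks* 35(1), 2000.

[SSW13] O. Shai, A. Sljoka and W. Whiteley. Directed graphs, decompositions, and spatial linkages. *Discrete Applied Mathematics* 161, 2013.

[ST10] I. Streinu and L. Theran. Slider-pinning rigidity: a Maxwell–Laman-type theorem. *Discrete & Computational Geometry* 44, 2010.

[WW85] J. E. Ward and R. E. Wendell. Using block norms for location modeling. *Operations Research* 33(5):1074–1090, 1985.
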